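# The Probabilities Hidden in Bellman's Equation for Deterministic Systems with Uncertain Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far an optimality criterion for uncertain gains can depart from maximising expected gain if dynamic programming is to remain valid. We consider any rule for choosing from finite sets of gains that satisfies Bellman's equation in all finite deterministic systems, and that rejects a gain when another one surely exceeds it by some fixed margin. No probability model, continuity, convexity or scale invariance is assumed. We show that such a rule determines a unique non-empty closed set of finitely additive probabilities with two properties. For each of these probabilities, some optimal path maximises the expected gain. Conversely, in a strongly connected time-invariant finite system, every optimal path maximises the expected gain for one of them, up to a constant that does not depend on the horizon. For uniformly controllable time-varying systems with gains in a fixed compact set, the error is sublinear in the horizon, and no better rate holds for all rules. The existence of a probability with the first property needs only the principle of optimality and the margin condition.

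*Key words:* optimal control, dynamic programming, imprecise probabilities, choice functions, E-admissibility, turnpike property

## 1 Introduction to the Problem

Dynamic programming [1] builds optimal paths backwards in time, and owes its efficiency to the fact that a non-optimal tail may be discarded for good. When gains are uncertain there are many competing notions of optimality, and only some of them allow this. De Cooman and Troffaes [2] isolated two properties that together justify the method: the *principle of optimality*, and *insensitivity to the omission of non-optimal elements*. They verified both for maximality with respect to a lower prevision. They also verified them for a version of Levi's *E-admissibility* [3], which retains a path if it maximises the expected gain for some probability in a given set.

These two criteria are different. Suppose there are two states of the world, and write $\langle x,y\rangle$ for the gain that is $x$ in the first and $y$ in the second. Among the gains
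$$0,\qquad \langle 3,-1\rangle,\qquad \langle -1,3\rangle, \tag{1}$$
the first is undominated, and hence maximal if nothing is known about the state. But it maximises no expectation. Now let the same decision be repeated $N$ times, the state of the world remaining fixed. Choosing $0$ twice is surely worse than choosing each of the other gains once. So a maximal path chooses $0$ at most once, and at all other times it maximises the expected gain for the uniform probability.

This suggests two questions. The two properties in [2] do not mention probabilities. Must there nevertheless be probabilities behind every criterion that has them? And if so, how much can such a criterion differ from E-admissibility over a long horizon?

We answer both for criteria that depend only on the available gains and do not ignore large sure gains. These are introduced in Section 2. In Section 3 we show that the two properties have separate roles. The principle of optimality produces a probability whose maximal expected gain is always attained by an optimal path (Corollary 6). Insensitivity then forces *every* optimal path to be nearly best for one such probability. The error is bounded in strongly connected time-invariant finite systems (Theorems 9 and 10). It is $o(N)$ in uniformly controllable systems with gains in a fixed compact set (Theorem 13). Counterexamples show that this rate cannot be improved and that neither property can be dropped. Section 4 contains a numerical example.

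The closest earlier work is that of Huntley and Troffaes [4], who give necessary and sufficient conditions on a choice function for dynamic programming to work. Their conditions are our starting point, and we determine what they imply. Choice functions have been represented by sets of probabilities or of orders in [5,6,7]. Those results assume compatibility with mixtures or with positive scaling, and reach E-admissibility through a further convexity, or mixing, axiom. Bellman's equation implies neither assumption. Nakada and Nakamura [8, Proposition 2], in the spirit of Aumann [9], find a linear functional behind every monotone, continuous, translation-invariant strict partial order on $\mathbb R^n$. Corollary 6 needs no binary relation, transitivity, continuity or finite dimension. For Markov decision processes with uncertain transitions, [10,11] study which uncertainty sets and real-valued risk measures allow dynamic programming.

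For maximality itself, approximate E-admissibility is to be expected: the two notions agree on convex sets [12, Section 3.9], and long sums are nearly convex [13]. That argument separates two convex sets, which a general criterion does not provide. We use Blackwell's approachability strategy [14] instead. The resulting Lemma 8 can also be deduced from Fritz's Vergleichsstellensatz [15, Theorem 7.15], applied to the semiring of finite sets of gains, but we give a direct proof.

We first fix the notation.

### 1.1 Gambles and Previsions

Let $\Omega$ be any non-empty set of states of the world. A *gamble* is a bounded real map on $\Omega$. The space $\mathcal L(\Omega)$ of gambles carries the supremum norm $\|\cdot\|$ and the point-wise order $\ge$, and real numbers are identified with constant gambles. A *linear prevision* is an additive map $P\colon\mathcal L(\Omega)\to\mathbb R$ with $P(X)\ge\inf X$ for all $X$. Such a map is linear, and is the expectation operator of a finitely additive probability. The set $\mathcal P(\Omega)$ of linear previsions is compact in the topology of point-wise convergence [12].

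A *menu* is a non-empty finite set of gambles. For a menu $K$ we write
$$P[K]=\max_{Y\in K}P(Y),\qquad K^{(n)}=\{Y_1+\dots+Y_n\colon Y_i\in K\},\qquad K^{(0)}=\{0\}.$$
The notation $nK$ is reserved for $\{nY\colon Y\in K\}$.

### 1.2 Systems and Paths

As in [2], a system with horizon $N$ evolves according to $x_{k+1}=f(x_k,u_k,k)$, with admissible states $x_k\in\mathcal X_k$ and admissible controls $u_k\in\mathcal U_k$. It is *finite* if all these sets are finite. The stage gains $g(x,u,k)$ and terminal gains $h(x)$ are gambles. The state of the world has no influence on the dynamics.

We denote by $\mathcal U(x,k)$ the set of admissible paths from state $x$ at time $k$ up to time $N$, and by $\mathcal U(x,k)_\ell$ the set of those that stop at time $\ell$. Concatenation is written $\oplus$. The gain of $\pi\in\mathcal U(x,k)$ is
$$J(\pi)=\sum_{i=k}^{N-1}g(x_i,u_i,i)+h(x_N),$$
and $\mathcal J(x,k)$ is the set of these gains.

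The *repetition* of a menu $K$ is the system with one state, no terminal gain, and one control with stage gain $Y$ for each $Y\in K$. Its set of gains is $K^{(N)}$.

## 2 Optimality Criteria

### 2.1 Bellman Criteria

A *criterion* assigns to each menu $K$ a non-empty subset $\operatorname{opt}(K)$. A path is *optimal* in a finite set of paths $\mathcal V$ if its gain is optimal among the gains of $\mathcal V$. The set of these paths is written $\operatorname{opt}(\mathcal V)$, with $\operatorname{opt}(\emptyset)=\emptyset$. The principle of optimality says that the tail from time $\ell$ of an optimal path in $\mathcal U(x,k)$ is optimal in $\mathcal U(x_\ell,\ell)$.

**Definition 1** *A* Bellman criterion *is a criterion that satisfies the Bellman equation*
$$\operatorname{opt}(\mathcal U(x,k))=\operatorname{opt}\Bigl(\bigcup_{\alpha\in\mathcal U(x,k)_\ell}\alpha\oplus\operatorname{opt}(\mathcal U(x_\ell,\ell))\Bigr),\qquad k\le\ell\le N, \tag{2}$$
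*in every finite system, together with the following sure gain condition.*

(SG) *There is a $c>0$ such that $X\notin\operatorname{opt}(\{X,Y\})$ whenever $Y\ge X+c$.*

The letter $c$ will always denote this margin, which may be as large as we like. The next result is essentially contained in [2,4].

**Proposition 2** *A criterion satisfies the principle of optimality in every finite system if and only if, for all menus $A,B$ and gambles $Z$,*

(PO) *$X\in A$, $Z+A\subseteq B$ and $Z+X\in\operatorname{opt}(B)$ imply $X\in\operatorname{opt}(A)$.*

*It satisfies* (2) *in every finite system if and only if it satisfies* (PO) *and*

(IN) *$\operatorname{opt}(B)\subseteq A\subseteq B$ implies $\operatorname{opt}(A)=\operatorname{opt}(B)$.*

PROOF. To obtain the principle from (PO), let $Z$ be the gain collected before time $\ell$, $A=\mathcal J(x_\ell,\ell)$ and $B=\mathcal J(x,k)$. For the converse, let $Z+A\subseteq B$ and consider a two-step system with two initial controls. One yields $Z$ and is followed by a choice from $A$. The other yields $0$ and is followed by a choice from $B$. The set of gains is $B$, so the principle gives (PO).

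Under (PO), the union in (2) lies between $\operatorname{opt}(\mathcal U(x,k))$ and $\mathcal U(x,k)$, so (IN) gives (2). Conversely, (2) implies the principle, and hence (PO). Let $\operatorname{opt}(B)\subseteq A\subseteq B$. Then $\operatorname{opt}(B)\subseteq\operatorname{opt}(A)$ by (PO), and (2) for the system above with $Z=0$ gives $\operatorname{opt}(B)=\operatorname{opt}(\operatorname{opt}(A))$. The same argument with $B=A$ shows that the right-hand side is $\operatorname{opt}(A)$. ∎

### 2.2 Some Instances

For a non-empty $\mathcal M\subseteq\mathcal P(\Omega)$, *E-admissibility* is the Bellman criterion
$$E_{\mathcal M}(K)=\{X\in K\colon P(X)=P[K]\text{ for some }P\in\mathcal M\}.$$
Removing its point-wise dominated elements gives the $\mathcal M$-maximality of [2]. For a coherent lower prevision $\underline P$, the criterion of $\underline P$-maximality rejects $X$ if some $Y\in K$ dominates it point-wise or satisfies $\underline P(Y-X)>0$. Both are Bellman criteria [2].

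There are many more. Let $w\colon\mathcal L(\Omega)\to\mathbb R$ be *any* function such that $w(Y)>w(X)$ whenever $Y\ge X+c$, and put
$$\operatorname{opt}_w(K)=\bigcup_{Z\in\mathcal L(\Omega)}\ \operatorname*{arg\,max}_{X\in K}\,w(Z+X). \tag{3}$$
This criterion keeps a gain if it is best for some value of what has already been collected. Conditions (PO) and (SG) are immediate. Condition (IN) holds, as for any union of sets of maximisers [16], because deleting non-maximisers leaves each set in the union unchanged. These criteria need not be scale invariant or determined by pairwise comparisons.

### 2.3 Rejection and Regret

We say that a menu $A$ *rejects* a gamble $X$, and write $X\prec A$, if $X\notin\operatorname{opt}(A\cup\{X\})$.

**Lemma 3** *For a Bellman criterion the following statements hold.*

(i) *If $X\prec A$ and $Z+A\subseteq B$, then $Z+X\prec B$.*

(ii) *If $X\prec A$, and $Y\prec B$ for all $Y\in A$, then $X\prec B$.*

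(iii) *If $X\prec A$ and $Y\le X-c$, then $Y\prec A$.*

PROOF. Statement (i) is (PO) for $A\cup\{X\}$ and $B\cup\{Z+X\}$. For (ii), let $S=A\cup B\cup\{X\}$. By (i), no element of $A\cup\{X\}$ is optimal in $S$. Hence $\operatorname{opt}(S)\subseteq B\cup\{X\}\subseteq S$, and (IN) gives $X\notin\operatorname{opt}(S)=\operatorname{opt}(B\cup\{X\})$. Statement (iii) follows from (SG) and (ii). ∎

**Definition 4** *A criterion* reveals *a linear prevision $P$ if for every menu $K$ there is an $X\in\operatorname{opt}(K)$ with $P(X)=P[K]$. The set of revealed previsions is denoted by $\mathcal M_*$. For a non-empty closed $\mathcal M\subseteq\mathcal P(\Omega)$, the* $\mathcal M$-regret *of $X\in K$ is*
$$\rho_{\mathcal M}(X,K)=\min_{P\in\mathcal M}\bigl(P[K]-P(X)\bigr).$$
*The $\mathcal M$-regret of a path $\pi\in\mathcal U(x,0)$ is that of $J(\pi)$ in $\mathcal J(x,0)$.*

For each $K$, the condition on $P$ defines a finite union of closed sets. So $\mathcal M_*$ is closed. The regret vanishes precisely on $E_{\mathcal M}(K)$.

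## 3 What Dynamic Programming Implies

### 3.1 The Principle of Optimality

It is not obvious that a criterion should reveal anything. We now show that it does, without using insensitivity. A total order $\trianglerighteq$ on $\mathcal L(\Omega)$ is called *invariant* if $X\trianglerighteq Y$ implies $X+Z\trianglerighteq Y+Z$ for all $Z$.

**Theorem 5** *If a criterion satisfies* (PO)*, then there is an invariant total order on $\mathcal L(\Omega)$ for which the greatest element of every menu is optimal.*

PROOF. The invariant total orders form a closed subset $\mathcal O$ of the compact space $\{0,1\}^{\mathcal L(\Omega)\times\mathcal L(\Omega)}$. It is non-empty: well-order $\Omega$, and compare two gambles at the first point where they differ. For a given menu, the orders whose greatest element is optimal form a closed subset of $\mathcal O$. It therefore suffices to find an order that works for finitely many menus $K_1,\dots,K_m$.

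Let $S=K_1+\dots+K_m$. The additive group generated by $S$ is finitely generated and torsion-free, so we may identify it with $\mathbb Z^d$. Let $\Pi$ be the convex hull of $S$ in $\mathbb R^d$. (This $\mathbb R^d$ need not be a subspace of $\mathcal L(\Omega)$. Only its lattice points are regarded as gambles.) The set
$$B=\mathbb Z^d\cap(d+1)\Pi$$
is a menu. Choose $Z\in\operatorname{opt}(B)$. By Carathéodory's theorem, $Z=\sum_{i=0}^d\lambda_iV_i$ with vertices $V_i$ of $\Pi$, $\lambda_i\ge0$ and $\sum_i\lambda_i=d+1$. We may assume that $\lambda_0\ge1$. For each $Y\in S$, the lattice point $Z-V_0+Y$ is then a non-negative combination of elements of $S$ with total weight $d+1$. Hence $(Z-V_0)+S\subseteq B$, and (PO) gives $V_0\in\operatorname{opt}(S)$.

Being a vertex, $V_0$ is the unique maximiser on $S$ of some additive map $\varphi\colon\mathbb Z^d\to\mathbb R$. Since $\mathbb R$ is divisible, $\varphi$ has an additive extension to $\mathcal L(\Omega)$. Order the gambles by $\varphi$, and break ties with any member of $\mathcal O$. This gives an invariant total order for which $V_0$ is greatest in $S$.

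Let $X_i$ be greatest in $K_i$ for this order. By invariance, $\sum_iX_i$ is greatest in $S$, and so equals $V_0$. Therefore $(V_0-X_i)+K_i\subseteq S$, and (PO) gives $X_i\in\operatorname{opt}(K_i)$ for every $i$. ∎

The passage from an order to a prevision is de Finetti's classical argument [17].

**Corollary 6** *If a criterion satisfies* (PO) *and* (SG)*, then $\mathcal M_*\neq\emptyset$.*

PROOF. Take the order from Theorem 5. If $\inf Y>0$, then $nY\ge c$ for some $n$, so $\operatorname{opt}(\{0,nY\})=\{nY\}$. Hence $nY\triangleright0$, and so $Y\triangleright0$. It follows that
$$P(X)=\sup\{t\in\mathbb R\colon X\triangleright t\}$$
lies in $[\inf X,\sup X]$, and that $s\triangleleft X\triangleleft t$ whenever $s<P(X)<t$. Adding such inequalities shows that $P$ is additive, so it is a linear prevision. Since $X\trianglerighteq Y$ implies $P(X)\ge P(Y)$, the greatest element of each menu is both optimal and a maximiser of $P$. ∎

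### 3.2 Insensitivity

In Sections 3.2 to 3.4, opt is a Bellman criterion unless stated otherwise. Insensitivity allows us to read $\mathcal M_*$ off the rejections.

**Lemma 7** *If $P\in\mathcal M_*$ and $X\prec A$, then $P(X)\le P[A]$. If $P\notin\mathcal M_*$, then there is a menu $R$ with $0\prec R$ and $P[R]<0$.*

PROOF. If $P\in\mathcal M_*$ and $P(X)>P[A]$, then $X$ is the only maximiser of $P$ on $A\cup\{X\}$, and is therefore optimal there. If $P\notin\mathcal M_*$, there are a menu $K$ and an $X\in K$ with $P(X)>P[\operatorname{opt}(K)]$. By (IN), $X\prec\operatorname{opt}(K)$. Take $R=\operatorname{opt}(K)-X$. ∎

For instance, $\underline P$-maximality reveals exactly the linear previsions that dominate $\underline P$. For a menu $A$, define
$$v(A)=\min_{P\in\mathcal M_*}P[A].$$
By Lemma 7, $A^{(n)}$ rejects no constant above $nv(A)$. The next lemma shows that this bound is asymptotically exact.

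**Lemma 8** *Let $A$ be a menu and $a<v(A)$. For all sufficiently large $n$, the menu $A^{(n)}$ rejects every gamble $X\le na$.*

PROOF. Choose $a'$ with $a<a'<v(A)$, and put $B=A-a'$. Call a menu $R$ a *move of the first kind* if $0\prec R$, and a *move of the second kind* if $R=\{-Y\}$ for some $Y\in B$. For every $P\in\mathcal P(\Omega)$ there is a move $R$ with $P[R]<0$. Indeed, Lemma 7 provides one of the first kind if $P\notin\mathcal M_*$, and $P[B]>0$ provides one of the second kind if $P\in\mathcal M_*$. By compactness, there are moves $R_1,\dots,R_m$ and a $\gamma>0$ such that
$$\min_iP[R_i]\le-\gamma\quad\text{for all }P\in\mathcal P(\Omega). \tag{4}$$

Let $E$ be the finite-dimensional space spanned by $1$, $B$ and the $R_i$. Give it an inner product $(\cdot\,,\cdot)$ whose norm satisfies $|\cdot|\ge\|\cdot\|$. Let $L$ bound $|\cdot|$ on $B$ and on the $R_i$, and put $b=(L^2+1)/(2\gamma)$. For $W\in E$, let $d(W)$ be the distance from $W$ to the closed convex cone $E_-=\{U\in E\colon U\le0\}$. Note that $W\le d(W)$ and $d(W+Y)\le d(W)+|Y|$.

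We first show that if $d(W)\ge b$, then for some $i$
$$d(W+Y)^2\le d(W)^2-1\quad\text{for all }Y\in R_i. \tag{5}$$
Let $V$ be $W$ minus its projection on $E_-$. Then $|V|=d(W)$, and $(V,U)\le0$ for all $U\in E_-$. Taking $U=-1$ and $U=Y-\sup Y$, we find that $(V,1)\ge0$ and
$$(V,Y)\le(V,1)\sup Y\quad\text{for all }Y\in E.$$
For $Y=V$ this gives $(V,1)\ge|V|\ge b$. By the Hahn–Banach theorem, $Y\mapsto(V,Y)/(V,1)$ extends to a linear functional on $\mathcal L(\Omega)$ dominated by $\sup$, that is, to a linear prevision. Choose $i$ for this prevision as in (4). For $Y\in R_i$ we get
$$d(W+Y)^2\le|V+Y|^2\le d(W)^2-2\gamma b+L^2,$$
which is (5).

Next, put $\beta=b+L+c$. We claim that for all $n\ge0$,
$$W\prec B^{(n)}+\beta\quad\text{whenever }W\in E\text{ and }d(W)\le b+L. \tag{6}$$
For $n=0$ this is (SG), because $W\le b+L$. Let $n\ge1$, assume (6) for $n-1$, and use a second induction on $\lfloor d(W)^2\rfloor$.

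Suppose that $d(W-Y)\le b+L$ for some $Y\in B$. Then $W-Y\prec B^{(n-1)}+\beta$, and Lemma 3(i) gives (6). This covers the case $d(W)<b$, and also the case where the move in (5) is of the second kind. In the remaining case, (5) holds for a move $R_i$ of the first kind, so $W\prec W+R_i$. By the second induction, $B^{(n)}+\beta$ rejects every element of $W+R_i$. Lemma 3(ii) now gives (6).

Taking $W=0$ and translating, we obtain $na'-\beta\prec A^{(n)}$. As soon as $n(a'-a)\ge\beta+c$, Lemma 3(iii) completes the proof. ∎

### 3.3 Time-Invariant Systems

A *time-invariant finite system* is given by a finite directed multigraph of states, a gain gamble for each edge, and a set of admissible final states with their terminal gains. These data do not depend on $N$. Paths are walks of length $N$ that end in an admissible final state.

By a *component* we mean a strongly connected component. By a *cycle* we mean a simple directed cycle, loops included. Its *mean gain* is its gain divided by its length. A cycle is *within reach* of a path if it lies in a component that the path visits.

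**Theorem 9 (Turnpike Property)** *For every Bellman criterion and every time-invariant finite system there is a constant $C$ with the following property. For every horizon $N$, every state $x$ and every optimal $\pi\in\mathcal U(x,0)$, there is a $P\in\mathcal M_*$ such that:*

(i) *all but at most $C$ steps of $\pi$ use edges of cycles whose mean gain maximises $P$ among the cycles within reach of $\pi$;*

(ii) *$P(J(\pi'))\le P(J(\pi))+C$ for every $\pi'\in\mathcal U(x,0)$ that visits only components visited by $\pi$.*

*In particular, if the system is strongly connected, every optimal path has $\mathcal M_*$-regret at most $C$.*

PROOF. Let $s$ be the number of states. Number the cycles $1,\dots,m$, and let $\ell$ be a common multiple of their lengths $\ell_i$. A *bundle of type $i$* consists of $\ell/\ell_i$ copies of cycle $i$. It has $\ell$ edges, and its gain $V_i$ is $\ell$ times the mean gain of that cycle. For $\emptyset\ne I\subseteq T\subseteq\{1,\dots,m\}$ put
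$$A_{I,T}=\{V_j-V_i\colon i\in I,\ j\in T\},\qquad Z_{I,T}=\sum_{j\in T}(V_j-V_{\min I}).$$
There are finitely many such pairs. By Lemma 8, used with positive values of $a$, we can fix one $n$ such that
$$-Z_{I,T}\prec A_{I,T}^{(n)}\quad\text{whenever }v(A_{I,T})>0. \tag{7}$$

By erasing cycles as they close, we can split the multiset of edges of any path into cycles and fewer than $s$ further edges. For the optimal path $\pi$, group these cycles into $q_i$ bundles of type $i$, leaving fewer than $s+m\ell$ edges in all. Let $T$ be the set of cycles within reach of $\pi$, and let $I=\{i\colon q_i\ge n+m\}\subseteq T$. At most
$$C_1=s+m\ell+m\ell(n+m)$$
steps of $\pi$ lie outside the bundles with types in $I$. If $I=\emptyset$, then $N\le C_1$, and both statements hold for any $P\in\mathcal M_*$ once $C$ is large enough. So assume that $I\ne\emptyset$. We claim that
$$J(\pi)+Z_{I,T}+A_{I,T}^{(n)}\subseteq\mathcal J(x,0). \tag{8}$$

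Each gamble on the left arises by removing $|T|+n$ bundles with types in $I$ from $\pi$, and inserting equally many bundles with types in $T$, including at least one of every type in $T$. The removal is possible by the definition of $I$. The new multiset has $N$ edges, and at each state it has the same difference between out-degree and in-degree as $\pi$.

Every edge inside a component lies on a cycle. The new multiset therefore uses precisely the edges inside the components visited by $\pi$, and the edges of $\pi$ between components. In particular it uses every edge of $\pi$, and its underlying undirected graph is connected. By Euler's theorem, it can be arranged into a walk with the same initial and final states as $\pi$. This proves (8).

If $v(A_{I,T})>0$, then (7), (8) and Lemma 3(i) give $J(\pi)\prec\mathcal J(x,0)$, contradicting optimality. Hence $P[A_{I,T}]\le0$ for some $P\in\mathcal M_*$. Thus every cycle in $I$ attains the largest expected mean gain $\mu$ among the cycles in $T$, which proves (i).

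For (ii), let $b$ bound the norms of all stage and terminal gains, so that $|\mu|\le b$. Then $P(J(\pi))\ge N\mu-2bC_1-b$. The path $\pi'$ splits into cycles in $T$ and fewer than $s$ further edges, so $P(J(\pi'))\le N\mu+2bs+b$. ∎

Note that a single $P$ serves along the whole path. We can now state the main result.

**Theorem 10 (Classification)** *For a Bellman criterion, $\mathcal M_*$ is the unique non-empty closed set $\mathcal M\subseteq\mathcal P(\Omega)$ such that:*

(a) *in every finite system, for every non-empty $\mathcal U(x,k)$ and every $P\in\mathcal M$, some optimal path maximises the expected gain under $P$;*

(b) *in every strongly connected time-invariant finite system, the $\mathcal M$-regret of optimal paths is bounded independently of the horizon.*

*Every non-empty closed subset of $\mathcal P(\Omega)$, convex or not, is the set $\mathcal M_*$ of some Bellman criterion.*

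PROOF. The closed set $\mathcal M_*$ is non-empty by Corollary 6. It satisfies (a) by definition, and (b) by Theorem 9.

Let $\mathcal M$ be non-empty and closed, and let $P\notin\mathcal M$. Some basic neighbourhood of $P$ misses $\mathcal M$. So there are gambles $Y_1,\dots,Y_r$ with $P(Y_i)=0$ and $\max_i|Q(Y_i)|\ge2$ for all $Q\in\mathcal M$. On the menu
$$K=\{1,\pm Y_1,\dots,\pm Y_r\},$$
the constant $1$ is the only maximiser of $P$, whereas $Q[K]\ge2$ for all $Q\in\mathcal M$. Hence $E_{\mathcal M}$ does not reveal $P$. It follows that $E_{\mathcal M}$ reveals exactly $\mathcal M$, which proves the last statement.

Now let $\mathcal M$ satisfy (a) and (b) for opt. One-step systems show that $\mathcal M\subseteq\mathcal M_*$. Suppose that $P\in\mathcal M_*\setminus\mathcal M$, and consider the repetition of the menu $K$ above. The constant $N$ is the only maximiser of $P$ on $K^{(N)}$, so it is optimal. Its $\mathcal M$-regret is at least $N$, contradicting (b). ∎

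As a by-product, E-admissibility can be characterised exactly, without any reference to mixtures.

**Corollary 11** *A criterion equals $E_{\mathcal M}$ for some non-empty closed $\mathcal M$ if and only if it is a Bellman criterion such that:*

(i) *$X\in\operatorname{opt}(K)$ implies $X+X\in\operatorname{opt}(K+K)$;*

(ii) *$X\prec A$ implies $X+\epsilon\prec A$ for some $\epsilon>0$.*

PROOF. For $E_{\mathcal M}$, statement (i) is clear. Moreover, $X\prec A$ means that $P[A]>P(X)$ on the compact set $\mathcal M$, which gives (ii).

Conversely, let $X\in\operatorname{opt}(K)$. By (i), $NX\in\operatorname{opt}(K^{(N)})$ whenever $N$ is a power of two. Its regret $N\rho_{\mathcal M_*}(X,K)$ is bounded by Theorem 10, so $X\in E_{\mathcal M_*}(K)$. If some $X\in E_{\mathcal M_*}(K)$ were not optimal, (ii) would give $X+\epsilon\prec K$, contradicting Lemma 7. ∎

### 3.4 Time-Varying Systems

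When the system changes with time, there are no cycles to exchange. We use instead the *convexity defect* of a menu,
$$\kappa(K)=\sup_{Z\in\operatorname{co}K}\ \min_{Y\in K}\ \sup(Z-Y),$$
where $\operatorname{co}K$ is the convex hull of $K$.

**Proposition 12** *Let $H$ be a compact set of gambles and $\epsilon>0$. For all sufficiently large $n$, all menus $K\subseteq nH$ and all $X\in\operatorname{opt}(K)$,*
$$\rho_{\mathcal M_*}(X,K)\le\kappa(K)+\epsilon n.$$

PROOF. Put $\eta=\epsilon/4$, and let $F$ be a finite $\eta$-net for $H-H$. By Lemma 8, for all large $n$ we have $n\eta\ge2c$ and
$$n(v(A)-\eta)\prec A^{(n)}\quad\text{for every non-empty }A\subseteq F. \tag{9}$$
Given $K$ and $X$, write $\rho$ and $\kappa$ for the regret and the defect. Let $A$ consist of the points of $F$ within distance $\eta$ of $(K-X)/n$. Since $\rho=v(K-X)$, we have $nv(A)\ge\rho-n\eta$.

Each $W\in A^{(n)}$ is within distance $n\eta$ of $\operatorname{co}K-X$. So $W\le Y-X+\kappa+n\eta$ for some $Y\in K$. By (SG) and Lemma 3(i), $W\prec K-X+\kappa+n\eta+c$. Combining this with (9) through Lemma 3(ii), and translating, we get $X+t\prec K$ for
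$$t=nv(A)-2n\eta-\kappa-c\ \ge\ \rho-\kappa-3n\eta-c.$$
As $X$ is optimal, Lemma 3(iii) forces $t<c$. Hence $\rho<\kappa+3n\eta+2c\le\kappa+\epsilon n$. ∎

Call a system *$r$-controllable* if, whenever $k+r\le N$, every state in $\mathcal X_k$ can be steered to every state in $\mathcal X_{k+r}$ along an admissible path.

**Theorem 13** *Fix a Bellman criterion, a compact set of gambles $G$ and an integer $r\ge1$. There is a sequence $\epsilon_N\to0$ such that, in every $r$-controllable finite system with horizon $N$ and with stage and terminal gains in $G$, every optimal path has $\mathcal M_*$-regret at most $N\epsilon_N$.*

PROOF. The closed convex hull $H$ of $G$ is compact, and $\mathcal J(x,0)\subseteq(N+1)H$. By Proposition 12, it suffices to show that $\kappa(\mathcal J(x,0))=o(N)$, uniformly over the systems considered.

Let $b$ bound the norm on $G$, and let $\eta>0$. There is a finite $\Omega_0\subseteq\Omega$ such that for each $\omega\in\Omega$ some $\omega'\in\Omega_0$ satisfies $|Y(\omega)-Y(\omega')|\le\eta$ for all $Y\in G$. To see this, take an $\eta/3$-net $Y_1,\dots,Y_m$ of $G$, and then an $\eta/3$-net of the bounded range of $(Y_1,\dots,Y_m)$ in $\mathbb R^m$.

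Let $\ell=\lfloor\sqrt N\rfloor\ge r$. Divide the steps into $\lfloor N/\ell\rfloor$ consecutive blocks, with lengths between $\ell$ and $2\ell-1$, and count the terminal gain with the last block. Consider a convex combination $Z=\sum_j\lambda_jJ(\pi_j)$ with $\pi_j\in\mathcal U(x,0)$. Independently for each block, select the corresponding piece of $\pi_j$ with probability $\lambda_j$. Let $W$ be the total gain of the selected pieces.

Each $W(\omega)$ has mean $Z(\omega)$ and variance at most $(N/\ell)(2\ell b)^2\le4b^2N^{3/2}$. Summing over $\Omega_0$, we see that some selection satisfies
$$\|W-Z\|\le2b\,|\Omega_0|^{1/2}N^{3/4}+2\eta(N+1).$$
In every block but the first, replace the first $r$ steps by an admissible transfer from the end of the preceding piece to the current piece. This produces a path in $\mathcal U(x,0)$ whose gain is within $2brN/\ell$ of $W$. Hence $\kappa(\mathcal J(x,0))\le2\eta N+O(N^{3/4})$, with a constant that depends only on $G$, $r$ and $\eta$. Since $\eta$ is arbitrary, the result follows. ∎

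The convergence can be arbitrarily slow, even when only one prevision is revealed. In the examples with two states of the world we write $P_p\langle x,y\rangle=px+(1-p)y$.

**Example 14** Let $1\ge\epsilon_1\ge\epsilon_2\ge\dots$ be positive numbers tending to zero. Let $\varphi$ be the continuous concave function on $[0,\infty)$ with $\varphi(0)=0$ and slope $\epsilon_N$ on $[N-1,N]$. Put $\Delta\langle x,y\rangle=(x-y)/2$ and $w(X)=P_{1/2}(X)+\varphi(|\Delta X|)$. Since $\varphi$ is increasing and subadditive, with $\varphi(t)\le t$,
$$w(Z+Y)-w(Z)\ \ge\ P_{1/2}(Y)-\varphi(|\Delta Y|)\ \ge\ \inf Y.$$
So (3) defines a Bellman criterion. As $\varphi(t)=o(t)$, the first inequality shows that if $P_{1/2}(Y)>0$, then $0\prec\{tY\}$ for large $t$. Lemma 7 and Corollary 6 then give $\mathcal M_*=\{P_{1/2}\}$.

For horizon $N$, consider the repetition of $\{0,Y_N\}$, where $Y_N=\langle1,-1\rangle-\epsilon_N$. These systems are $1$-controllable, with stage gains in $[-2,1]^2$. The value $w(jY_N)=\varphi(j)-j\epsilon_N$ is non-decreasing for $0\le j\le N$. So $NY_N$ is optimal, and its regret is exactly $N\epsilon_N$.

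### 3.5 Compact Sets of Gains

The systems in [2] may be infinite, as long as their sets of gains are compact. Much of the above carries over.

**Proposition 15** *Suppose that* opt *selects a non-empty subset of every non-empty compact set of gambles, and satisfies* (PO)*,* (IN) *and* (SG) *for such sets. Let $\mathcal M_*$ be revealed by its restriction to menus. Then Proposition 12 holds for compact $K$, and Theorem 13 holds with finiteness replaced by compactness of $\mathcal J(x,0)$. Moreover, for all non-empty compact $K$ and all $P\in\mathcal M_*$,*
$$\sup_{X\in\operatorname{opt}(K)}P(X)\ge P[K]-c.$$

PROOF. The proof of Proposition 12 uses only finitely many $Y\in K$ to reject the elements of $A^{(n)}$. By (PO), $X$ stays optimal in the menu formed by $X$ and these gambles, so that proof applies. The proof of Theorem 13 does not otherwise use finiteness.

For the last statement, let $F\subseteq\operatorname{opt}(K)$ be a finite $\epsilon$-net of $\operatorname{opt}(K)$, and let $T=F+\epsilon+c$. An element of $K$ that is optimal in $K\cup T$ would be optimal in $K$. It would then lie at least $c$ below some element of $T$, which (SG) and (PO) exclude. So $\operatorname{opt}(K\cup T)\subseteq T\setminus K$, and (IN) gives $X\prec T$ for all $X\in K$. By Lemma 7, $P[K]\le P[F]+\epsilon+c$. ∎

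### 3.6 The Assumptions Are Needed

Theorem 10 fails if any one of (SG), (PO) and (IN) is removed. For (SG), take $\operatorname{opt}(K)=K$ and the repetition of $\{0,1\}$. The other two conditions are treated next.

**Example 16** Maximising $\inf X$ satisfies (IN) and (SG). From the menu (1) it selects only $0$, although every prevision has a maximum of at least $1$ there. So no prevision is revealed.

**Example 17** Let $\operatorname{opt}(K)$ consist of the maximisers of $P_0$, together with any gambles that maximise $P_{1/2}$ and $P_1$ simultaneously. This criterion satisfies (PO) and (SG).

For $p>0$, let $Y=\langle1-p,-p\rangle$, so that $P_q(Y)=q-p$. For small $\delta>0$, the constant $\delta$ is the only maximiser of $P_p$ on $\{\delta,Y,-Y\}$, and it is not optimal. So $\{P_0\}$ is the only non-empty set that satisfies (a). But in the repetition of $\{0,\langle2,-1\rangle\}$, the gain $N\langle2,-1\rangle$ is optimal and has $\{P_0\}$-regret $N$. Hence (b) fails.

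For infinite $\Omega$, compactness of $G$ in Theorem 13 cannot be weakened to boundedness.

**Example 18** Let $\Omega=\{-1,1\}^{\mathbb N}$, and let opt select the point-wise undominated gambles. Consider a system with one state that offers the gains $-1/2$, $\omega_k$ and $-\omega_k$ at time $k$. Always choosing $-1/2$ is optimal, because any deviation loses for some $\omega$. Yet for every prevision some path has non-negative expected gain. So the regret is at least $N/2$.

## 4 A Numerical Example

In each of $N$ periods, an investor chooses between a bond with sure gain $s$ and two ventures with gains $\langle3,-1\rangle$ and $\langle-1,3\rangle$.

First let $s=0$, and let opt select the point-wise undominated gains. This is maximality for the vacuous lower prevision, and it reveals every $P_p$. We saw in Section 1 that an optimal path uses the bond at most once. Evaluating with $P_{1/2}$, we find that its regret is at most $1$ for every $N$.

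Now suppose that the first choice is binding for all periods. The available gains are $0$, $N\langle3,-1\rangle$ and $N\langle-1,3\rangle$. Holding the bond throughout is then optimal, with regret $N$. So the restriction to visited components in Theorem 9, and controllability in Theorem 13, cannot be omitted.

Finally, allow switching again, let $s=3/2$, and use the criterion (3) with
$$w\langle x,y\rangle=\max\Bigl\{x,\ y,\ \frac{x+y}{2}+15\Bigr\}.$$
In any menu, an optimal gain maximises $P_1$, $P_0$ or $P_{1/2}$. So no other prevision can be revealed. Taking $Z=\langle t,0\rangle$ or $Z=\langle0,t\rangle$ with $t$ large shows that $P_1$ and $P_0$ are revealed. In particular, always choosing the same venture is optimal.

The only other candidate is always choosing the bond. It is optimal if and only if, for some $Z=\langle z_1,z_2\rangle$,
$$\frac{z_1+z_2}{2}+\frac{3N}{2}+15\ \ge\ \max\{z_1,z_2\}+3N,$$
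that is, if and only if $N\le10$. Over ten periods or fewer, this investor appears to use three probabilities. The third one then disappears, and $\mathcal M_*$ is the non-convex set $\{P_0,P_1\}$. The regret $3N/2$ of the bond never exceeds $15$ while the bond is optimal, in agreement with Theorem 9.

## 5 Conclusion

Dynamic programming with uncertain gain was developed by starting from a set of probabilities and checking Bellman's equation. We have shown that the reasoning can be reversed. A criterion on gains that satisfies the equation in all finite systems, and respects large sure gains, carries its own closed set of probabilities. The principle of optimality makes this set non-empty. Insensitivity makes it account for all optimal paths, up to a bounded error in strongly connected time-invariant finite systems, and up to a sublinear error in uniformly controllable systems with gains in a compact set.

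In a fixed time-invariant finite system, therefore, a criterion such as maximality can have unbounded regret only through the irreversible choice of which components to visit.

We have considered additive real-valued gains and deterministic dynamics. The framework of [4] also admits non-commutative ways of combining rewards. The proofs of Theorems 5 and 9 rearrange sums, and do not cover that case.
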